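\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algpseudocode,xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\XX}{\bm{\mathcal{X}}}
\newcommand{\QQ}{\bm{\mathcal{Q}}}
\newcommand{\QQb}{\bar{\bm{\mathcal{Q}}}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\RRb}{\bar{\mathcal{R}}}
\newcommand{\vX}{\bm{X}}
\newcommand{\vQ}{\bm{Q}}
\newcommand{\vV}{\bm{V}}
\newcommand{\vH}{\bm{H}}
\newcommand{\Qb}{\bar{\bm{Q}}}
\newcommand{\Vb}{\bar{\bm{V}}}
\newcommand{\Wt}{\widetilde{\bm{W}}}
\newcommand{\Rt}{\widetilde{R}}
\newcommand{\Rb}{\bar{R}}
\newcommand{\Sbar}{\bar{S}}
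\newcommand{\Yb}{\bar{Y}}
\newcommand{\Mb}{\bar{M}}
\newcommand{\IOA}{\texttt{IO}_{\mathrm{A}}}
\newcommand{\oneS}{\texttt{BCGSI+A-1S}\xspace}
\newcommand{\twoS}{\texttt{BCGSI+A-2S}\xspace}
\newcommand{\LS}{\texttt{BCGSI+LS}\xspace}

\title{Sharp bounds on the loss of orthogonality in block classical Gram-Schmidt with delayed reorthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The block Gram-Schmidt method \oneS needs one synchronization per block column. Carson, Lund, Ma, and Oktay bounded its loss of orthogonality by $\bigO{\eps}\kappa^2$ under the assumption $\bigO{\eps}\kappa^3\le\frac12$, where $\eps$ is the unit roundoff and $\kappa$ the condition number. We extend their result to a sharp bound. Suppose that there are $p\ge2$ blocks, the first of which is factored to working accuracy. Let $\mu\le\kappa$ be the largest column-scaled condition number of the remaining diagonal blocks of the exact triangular factor. Then the loss of orthogonality is at most
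\[
 \bigO{\eps}\mu^2\,\max\{1,\bigO{\eps}\mu^2\kappa\}^{a_p-1}\max\{1,\bigO{\eps}\mu\kappa\}^{2b_p},
 \qquad a_p+b_p\sqrt2=(1+\sqrt2)^{p-2},
\]
provided that this quantity and $\bigO{\eps}\kappa$ are at most $1$. For every $p\ge2$ and every block size $s\ge2$, explicit matrices attain the bound in binary floating-point arithmetic, up to factors depending only on the dimensions.

In terms of $\kappa$ alone, the exponent $3$ in the assumption drops to $3-1/a_p$, and for $s\ge2$ no smaller exponent guarantees a small loss of orthogonality. If $\mu$ is bounded, the loss of orthogonality is $\bigO{\eps}$ whenever $\bigO{\eps}\kappa\le1$. Finally, it has been conjectured that the related method \LS has loss of orthogonality $\bigO{\eps}\kappa^2$ whenever $\bigO{\eps}\kappa^2<1$. We show that this holds exactly when $s=1$ or $p\le2$.
\end{abstract}

\noindent\textbf{Keywords:} Gram-Schmidt, low-synchronization, loss of orthogonality, rounding errors, lower bounds

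\noindent\textbf{MSC:} 65F25, 65G50, 65Y05

\noindent\textbf{Novelty statement:} Upper and lower bounds that match up to dimension-dependent factors are proven for a one-synchronization block Gram-Schmidt method. They separate local from global conditioning and settle a conjecture on \LS.

\section{Introduction}\label{sec:intro}

On a large distributed machine, the time needed to orthogonalize a tall matrix is often determined by the number of global reductions, or \emph{sync points}. Block Gram-Schmidt methods with a single sync point per block are therefore attractive, especially inside $s$-step and block Krylov solvers. Such methods can be less stable than their conventional counterparts, and in this paper we determine by how much for the methods based on delayed reorthogonalization.

Let $\XX=[\vX_1\ \cdots\ \vX_p]\in\mathbb{R}^{m\times n}$ have full column rank, with $p\ge2$ blocks of $s$ columns each, so that $n=ps\le m$. Let $\XX=\QQ\RR$ be its economic QR decomposition and $\kappa=\kappa(\XX)$ its 2-norm condition number. A method run with unit roundoff $\eps$ returns factors $\QQb$ and $\RRb$. We assess them by the \emph{loss of orthogonality (LOO)} and the relative residual,
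\[
 \norm{I-\QQb^T\QQb}\qquad\text{and}\qquad\norm{\XX-\QQb\RRb}/\norm{\XX}.
\]

With four sync points per block and a stable QR routine inside each block, reorthogonalized block classical Gram-Schmidt keeps both quantities at $\bigO{\eps}$ if $\bigO{\eps}\kappa<1$ \cite{BS13,CLMO}. Delaying the reorthogonalization and the normalization leaves one sync point. This was done for single columns in \cite{Swi21,Bie22} and for blocks in \cite{Yam20,CLRT22}. Carson, Lund, Rozlo\v{z}n\'ik, and Thomas \cite{CLRT22} call the block method \LS. They conjectured that its LOO is $\bigO{\eps}\kappa^2$ whenever $\bigO{\eps}\kappa^2<1$; see also \cite[Section~1.2]{OC22}.

The work closest to ours is that of Carson, Lund, Ma, and Oktay \cite{CLMO}. They introduce \oneS, which is \LS with a separate routine $\IOA$ for the first block, and a two-sync version \twoS. Their Theorems~4 and~5 state for these methods that
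\begin{equation}\label{eq:old}
 \bigO{\eps}\kappa^3\le\tfrac12\quad\Longrightarrow\quad\norm{I-\QQb^T\QQb}\le\bigO{\eps}\kappa^2,
\end{equation}
provided that $\IOA$ has a small residual and LOO at most $\bigO{\eps}\kappa^2$. They state a separate $\bigO{\eps}$ bound for $s=1$. Their experiments also indicate that the LOO can exceed $\eps\kappa^2$ well before $\eps\kappa^2$ reaches $1$.

Other authors gain stability by changing the method. Carson and Ma \cite{CM24} add a normalization and obtain $\bigO{\eps}$ LOO with one sync point if $\bigO{\eps}\kappa^2\le\frac12$, and with two if $\bigO{\eps}\kappa\le\frac12$. Oktay and Carson \cite{OC22} use mixed precision, and Dreier and Engwer \cite{DE22} replace the summation in the reduction by small QR factorizations. For the unmodified method, we know of no upper bound beyond \eqref{eq:old} and no proven lower bound.

We provide both. Section~\ref{sec:frame} describes one step of the method as a congruence transformation of the error matrix $I-\QQb^T\QQb$. Section~\ref{sec:upper} shows that the amplification in a step is governed by the two preceding steps. The Pell recurrence thus enters the exponents of our upper bound, Theorem~\ref{thm:upper}. Section~\ref{sec:lower} constructs matrices that attain the bound for $s\ge2$. Section~\ref{sec:summary} compares the results with earlier ones and settles the conjecture, and Section~\ref{sec:concl} concludes.

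We close with notation. Bars mark computed quantities, $\norm{\cdot}$ is the 2-norm, $A^+$ is the pseudoinverse, and $e_j$ is the $j$th unit vector. The first $k$ block columns of $\XX$ and $\QQ$ are $\XX_k$ and $\QQ_k$. The leading $k\times k$ block submatrix of $\RR$ is $\RR_k$, and the diagonal blocks are $R_{kk}$. We put
\[
 E_k=I-\QQb_k^T\QQb_k,\qquad\omega_k=\norm{E_k},
\]
so that $\omega_1\le\dots\le\omega_p$ and $\omega_p$ is the LOO. For $A$ of full column rank, let $D(A)$ be the diagonal matrix of its column norms, and let
\[
 \chi(A)=\max_{y\ne0}\frac{\norm{D(A)y}}{\norm{Ay}}.
\]
Then $1\le\chi(A)\le\kappa(A)$. Moreover, $\chi(A)$ is invariant under column scaling and equals $1$ if the columns are orthogonal. The \emph{local condition numbers} of $\XX$ are defined from the exact factor $\RR$ by
\[
 \mu_k=\chi(R_{kk}),\qquad\mu=\max_{2\le k\le p}\mu_k.
\]
Since $\kappa(R_{kk})\le\kappa(\RR)$, we have $1\le\mu\le\kappa$. For $k\ge2$, define integers $a_k,b_k$ by $a_k+b_k\sqrt2=(1+\sqrt2)^{k-2}$. Both sequences are nondecreasing and satisfy $x_k=2x_{k-1}+x_{k-2}$, with $(a_2,b_2)=(1,0)$ and $(a_3,b_3)=(1,1)$. In informal statements, $\bigO{\eps}$ is $\eps$ times a polynomial in $m$ and $n$. In Sections~\ref{sec:frame} and~\ref{sec:upper}, $x\lesssim y$ means that $x$ is at most an absolute constant times $y$.

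\section{A framework for the one-sync and two-sync methods}\label{sec:frame}

\subsection{The algorithms and their rounding errors}

Algorithm~\ref{alg} covers both methods. If every $S_k$ is computed as a matrix product, it is \twoS \cite[Algorithm~4]{CLMO}. If instead $S_3,\dots,S_p$ are computed from
\begin{equation}\label{eq:lag}
 S_{k+1}=\bmat{Z_k\\ R_{kk}^{-T}(\vV_k^T\vX_{k+1}-Y_k^TZ_k)},\qquad Z_k=\QQ_{k-1}^T\vX_{k+1},
\end{equation}
it is \oneS \cite[Algorithm~5]{CLMO}. The long inner products in \eqref{eq:lag} do not involve $\vQ_k$, so they share a reduction with line~\ref{line:ip}.

\begin{algorithm}[htbp]
\caption{\twoS and \oneS}\label{alg}
\begin{algorithmic}[1]
\State $[\vQ_1,R_{11}]=\IOA(\vX_1)$
\For{$k=2,\dots,p$}
 \State $S_k=\QQ_{k-1}^T\vX_k$ \Comment{directly or, for $k\ge3$, by \eqref{eq:lag}}
 \State $\vV_k=\vX_k-\QQ_{k-1}S_k$
 \State $Y_k=\QQ_{k-1}^T\vV_k$, \ $\Omega_k=\vV_k^T\vV_k$ \label{line:ip}
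 \State $M_k=\Omega_k-Y_k^TY_k$, \ $R_{kk}=\texttt{chol}(M_k)$
 \State $\vQ_k=(\vV_k-\QQ_{k-1}Y_k)R_{kk}^{-1}$
 \State $\RR_{1:k-1,k}=S_k+Y_k$
\EndFor
\end{algorithmic}
\end{algorithm}

We use the standard model of floating-point arithmetic without underflow or overflow. Inner products may be summed in any order, inverses are applied by substitution, and the symmetric matrix $\Mb_k$ is defined by its upper triangle. With $\gamma_j=j\eps/(1-j\eps)$, we need four facts from \cite[Section~3.5 and Theorems~8.5, 10.3, and~10.7]{Hig02}. The last is due to Demmel.
\begin{enumerate}
\item[(F1)] A product $AB$ with inner dimension $j$ has entrywise error at most $\gamma_j|A||B|$.
\item[(F2)] Substitution with a triangular $T\in\mathbb{R}^{s\times s}$ gives $(T+\Delta T)\bar x=b$ with $|\Delta T|\le\gamma_s|T|$.
\item[(F3)] If \texttt{chol} runs to completion on $M\in\mathbb{R}^{s\times s}$, then $|\Rb^T\Rb-M|\le\gamma_{s+1}|\Rb|^T|\Rb|$.
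\item[(F4)] It runs to completion, with $\Rb$ nonsingular, if $M$ is positive definite and, after symmetric scaling to unit diagonal, has all eigenvalues above $s\gamma_{s+1}/(1-s\gamma_{s+1})$.
\end{enumerate}
We say that step $k$ \emph{completes} if \texttt{chol} returns a nonsingular $\Rb_{kk}$. We fix a number $\eta\le\frac14$ such that
\begin{equation}\label{eq:eta}
 \eta\ge mn^{3/2}\eps\qquad\text{and}\qquad\norm{\vX_1-\Qb_1\Rb_{11}}\le\eta\norm{\vX_1}.
\end{equation}
For the usual choices of $\IOA$ one can take $\eta=\bigO{\eps}$. All error bounds are homogeneous in $\XX$, so in the lemmas and proofs of Sections~\ref{sec:frame} and~\ref{sec:upper} we normalize $\norm{\XX}=1$.

Put $\nu=m\sqrt n\,\eps$, so that $s\nu\le\eta$. In step $k$, let $\bm v_j$ be the $j$th column of $\Vb_k$, and define
\[
 D_k=\diag(\norm{\bm v_1},\dots,\norm{\bm v_s}),\qquad\Delta S_k=\Sbar_k-\QQb_{k-1}^T\vX_k.
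\]
If $\omega_{k-1}\le\frac12$, then $\QQb_{k-1}$ has Frobenius norm at most $\sqrt{2n}$, and (F1) gives
\begin{align}
 \Vb_k&=\vX_k-\QQb_{k-1}\Sbar_k+\Delta\vV_k,&\norm{\Delta\vV_k}&\lesssim\eta(1+\norm{\Sbar_k}),\label{eq:V}\\
 \Yb_k&=\QQb_{k-1}^T\Vb_k+\Delta Y_k,&\norm{\Delta Y_ke_j}&\lesssim\nu\norm{\bm v_j},\label{eq:Y}\\
 \Mb_k&=\Vb_k^T\Vb_k-\Yb_k^T\Yb_k+\Delta M_k,&|e_i^T\Delta M_ke_j|&\lesssim\nu\norm{\bm v_i}\norm{\bm v_j}.\label{eq:M}
\end{align}
In particular, $\norm{\Yb_ke_j}\lesssim\norm{\bm v_j}$. If step $k$ completes, the diagonal of (F3) gives $\norm{\Rb_{kk}e_j}\lesssim\norm{\bm v_j}$, and (F1)--(F3) give
\begin{align}
 \Rb_{kk}^T\Rb_{kk}&=\Mb_k+\Delta M_k',&|e_i^T\Delta M_k'e_j|&\lesssim\nu\norm{\bm v_i}\norm{\bm v_j},\label{eq:chol}\\
 \Qb_k\Rb_{kk}&=\Vb_k-\QQb_{k-1}\Yb_k+\Delta\vQ_k,&\norm{\Delta\vQ_ke_j}&\lesssim\nu(1+\norm{\Qb_k})\norm{\bm v_j}.\label{eq:Q}
\end{align}

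\subsection{The normalization stage}

The first lemma separates the error inherited from earlier steps from the error committed in step $k$. It makes no assumption on the conditioning.

\begin{lemma}\label{lem:cong}
Assume that $\omega_{k-1}\le\frac12$ and that step $k$ completes. Define
\[
 N_k=\bmat{I&-\Yb_k\Rb_{kk}^{-1}},\qquad
 J_k=\bmat{I&-\Yb_k\Rb_{kk}^{-1}\\0&D_k\Rb_{kk}^{-1}}.
\]
Then there is a symmetric $\Gamma_k$ such that
\begin{equation}\label{eq:cong}
 E_k=N_k^TE_{k-1}N_k+J_k^T\Gamma_kJ_k,\qquad\norm{\Gamma_k}\lesssim\eta(1+\omega_k).
\end{equation}
\end{lemma}

\begin{proof}
Let $\widehat{\vV}=\Vb_k+\Delta\vQ_k$ and $L=\bmat{I&\Yb_k\\0&\Rb_{kk}}$. By \eqref{eq:Q}, $\QQb_kL=[\QQb_{k-1}\ \widehat{\vV}]$, and hence
\[
 L^TE_kL=\bmat{E_{k-1}&A\\A^T&B},\qquad
 A=\Yb_k-\QQb_{k-1}^T\widehat{\vV},\qquad
 B=\Yb_k^T\Yb_k+\Rb_{kk}^T\Rb_{kk}-\widehat{\vV}^T\widehat{\vV}.
\]
From \eqref{eq:Y}--\eqref{eq:Q} and $\norm{\Qb_k}^2\le1+\omega_k$ we obtain
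\[
 \norm{Ae_j}\lesssim\nu(1+\omega_k)\norm{\bm v_j},\qquad
 |e_i^TBe_j|\lesssim\nu(1+\omega_k)\norm{\bm v_i}\norm{\bm v_j}.
\]
Therefore $L^TE_kL=\diag(E_{k-1},0)+\diag(I,D_k)\,\Gamma_k\diag(I,D_k)$ with $\norm{\Gamma_k}\lesssim s\nu(1+\omega_k)$. Multiplying by $L^{-T}$ and $L^{-1}$ gives \eqref{eq:cong}.
\end{proof}

\subsection{The projection stage}

The following hypothesis describes the state of the algorithm after $k-1$ completed steps:
\begin{equation}\label{eq:H}
 \omega_{k-1}\le\frac12,\qquad
 \norm{\XX_{k-1}-\QQb_{k-1}\RRb_{k-1}}\le\frac1{2\kappa},\qquad
 \norm{\Delta S_k}\le1.
\end{equation}
By \eqref{eq:V} and \eqref{eq:Y}, it implies
\begin{equation}\label{eq:sizes}
 \norm{\Sbar_k},\ \norm{\Vb_k},\ \norm{D_k},\ \norm{\Yb_k}\lesssim1,\qquad
 \norm{\Delta\vV_k},\ \norm{\Delta Y_k}\lesssim\eta.
\end{equation}
We compare $\Vb_k$ with the exact least-squares residual of $\vX_k$ with respect to the computed basis. Let
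\[
 C_k=\QQb_{k-1}^+\vX_k,\qquad\Wt_k=\vX_k-\QQb_{k-1}C_k,\qquad\vH_k=\Vb_k-\Wt_k,
\]
and let $\Rt_k$ be the exact triangular QR factor of $\Wt_k$. The singular value argument in the next proof follows \cite[Lemma~3]{CLMO} and \cite{CLMOb}.

\begin{lemma}\label{lem:proj}
Assume \eqref{eq:H}. Then $\RRb_{k-1}$ and $\Rt_k$ are nonsingular. With
\[
 T_k=C_k\Rt_k^{-1}\qquad\text{and}\qquad z_k=\norm{\vH_k\Rt_k^{-1}},
\]
it holds that
\begin{gather}
 \chi(\Rt_k)\le3\mu_k,\qquad\norm{\Rt_k^{-1}}\le2\kappa,\qquad\norm{T_k}\le3\kappa,\qquad\norm{\RRb_{k-1}^{-1}T_k}\le2\kappa,\label{eq:geom}\\
 \vH_k=\QQb_{k-1}(E_{k-1}C_k-\Delta S_k)+\Delta\vV_k,\label{eq:Hid}\\
 z_k\lesssim\norm{E_{k-1}T_k}+\kappa(\norm{\Delta S_k}+\eta).\label{eq:z}
\end{gather}
\end{lemma}

\begin{proof}
Let $\widehat{\XX}=[\QQb_{k-1}\RRb_{k-1}\ \ \vX_k]$. Since $\sigma_{\min}(\XX_k)\ge1/\kappa$, hypothesis \eqref{eq:H} gives
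\[
 \tfrac12\norm{\XX_kx}\le\norm{\widehat{\XX}x}\le\tfrac32\norm{\XX_kx}\qquad\text{for all }x.
\]
Thus $\sigma_{\min}(\widehat{\XX})\ge1/(2\kappa)$, and $\RRb_{k-1}$ is nonsingular. Minimizing over all $x$ with a prescribed last block $y$ gives $\frac12\norm{R_{kk}y}\le\norm{\Rt_ky}\le\frac32\norm{R_{kk}y}$. Hence $\Rt_k$ is nonsingular and $\chi(\Rt_k)\le3\mu_k$. Next, the matrix
\[
 \widehat{\XX}\bmat{-\RRb_{k-1}^{-1}T_k\\\Rt_k^{-1}}=\Wt_k\Rt_k^{-1}
\]
has orthonormal columns, so the second factor on the left has norm at most $2\kappa$. Together with $\norm{C_k}\le\sqrt2$, this proves \eqref{eq:geom}.

Because $\QQb_{k-1}^T\Wt_k=0$, we have $\Sbar_k=(I-E_{k-1})C_k+\Delta S_k$. Substituting this in \eqref{eq:V} gives \eqref{eq:Hid}. Then \eqref{eq:z} follows from \eqref{eq:sizes} and \eqref{eq:geom}.
\end{proof}

The number $z_k$ measures what the first projection fails to remove, relative to what should remain. We will not require it to be small.

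\section{Loss of orthogonality of \texttt{BCGSI+A-2S} and \texttt{BCGSI+A-1S}}\label{sec:upper}

\subsection{Behavior of the inner loop}

We first show that $z_k$ controls the whole of step $k$, including the accuracy of the delayed formula \eqref{eq:lag}.

\begin{lemma}\label{lem:step}
There are absolute constants $K_0,K_1\ge1$ with the following property. Assume \eqref{eq:H} and
\begin{equation}\label{eq:small}
 K_0\eta\kappa\le1,\qquad K_0(1+z_k^2)(\omega_{k-1}+\eta\mu_k^2)\le1.
\end{equation}
Then step $k$ completes, $\omega_k\le\frac12$, and
\begin{gather}
 \tfrac12\norm{\Rt_ky}\le\norm{\Rb_{kk}y}\le2\norm{\Rt_ky}\quad\text{for all }y,\label{eq:equiv}\\
 \norm{N_k}\lesssim1+z_k,\qquad\norm{J_k}\lesssim(1+z_k)\mu_k,\label{eq:NJ}\\
 \omega_k\le(1+K_1z_k^2)(\omega_{k-1}+K_1\eta\mu_k^2),\label{eq:omega}\\
 \norm{\vX_k-\QQb_{k-1}\RRb_{1:k-1,k}-\Qb_k\Rb_{kk}}\lesssim\eta.\label{eq:res}
\end{gather}
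If $k<p$, then either way of computing $S_{k+1}$ gives
\begin{equation}\label{eq:dS}
 \norm{\Delta S_{k+1}}\lesssim\eta(1+z_k)\mu_k\qquad\text{and}\qquad\norm{\Delta S_{k+1}}\le1.
\end{equation}
\end{lemma}

\begin{proof}
The hidden constants below do not depend on $K_0$, which we take sufficiently large. Within this proof, write $\QQb=\QQb_{k-1}$ and $z=z_k$.

\emph{Cholesky factorization.} Let $\norm{\Rt_ky}=1$, so that $\norm{\vH_ky}\le z$ and $\norm{y}\le2\kappa$. The definition of $z$ also gives $\norm{\bm v_j}\le(1+z)\norm{\Rt_ke_j}$. Hence, by \eqref{eq:geom},
\begin{equation}\label{eq:Dy}
 \norm{D_ky}\le3(1+z)\mu_k.
\end{equation}
By \eqref{eq:Y}, \eqref{eq:M}, and the Cauchy--Schwarz inequality,
\[
 |y^T\Mb_ky-y^T\Vb_k^T(I-\QQb\QQb^T)\Vb_ky|\lesssim\eta\norm{D_ky}^2.
\]
Let $\Pi=\QQb\QQb^+$. The symmetric matrix $\Pi-\QQb\QQb^T$ has norm $\omega_{k-1}$ and annihilates $\Wt_k$. By \eqref{eq:Hid}, $(I-\Pi)\Vb_k=\Wt_k+(I-\Pi)\Delta\vV_k$. Therefore
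\[
 y^T\Vb_k^T(I-\QQb\QQb^T)\Vb_ky
 =\norm{\Wt_ky+(I-\Pi)\Delta\vV_ky}^2+y^T\vH_k^T(\Pi-\QQb\QQb^T)\vH_ky.
\]
Since $\norm{\Wt_ky}=1$ and $\norm{\Delta\vV_ky}\lesssim\eta\kappa$, we obtain
\begin{equation}\label{eq:Mone}
 |y^T\Mb_ky-1|\lesssim\eta\kappa+\omega_{k-1}z^2+\eta(1+z)^2\mu_k^2\lesssim1/K_0.
\end{equation}
So $\Mb_k$ lies between $\frac12\Rt_k^T\Rt_k$ and $2\Rt_k^T\Rt_k$ in the positive semidefinite order. Consequently
\[
 \sum_j(\Mb_k)_{jj}y_j^2\le2\norm{D(\Rt_k)y}^2\le18\mu_k^2\le36\mu_k^2\,y^T\Mb_ky.
\]
After scaling to unit diagonal, the eigenvalues of $\Mb_k$ are thus at least $1/(36\mu_k^2)\ge K_0\eta/36$. As $s(s+1)\eps\le\eta$, the step completes by (F4). By \eqref{eq:chol} and \eqref{eq:Dy}, the estimate \eqref{eq:Mone} remains true with $\Rb_{kk}^T\Rb_{kk}$ in place of $\Mb_k$. This proves \eqref{eq:equiv}.

\emph{Orthogonality.} We have $\Yb_k=\QQb^T\vH_k+\Delta Y_k$ and $\norm{\Delta Y_ky}\lesssim\eta\norm{D_ky}$. With \eqref{eq:equiv}, \eqref{eq:Dy}, and $\eta\mu_k\le1$, this yields
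\[
 \norm{\Yb_k\Rb_{kk}^{-1}}\lesssim z+\eta\mu_k,\qquad\norm{D_k\Rb_{kk}^{-1}}\lesssim(1+z)\mu_k,
\]
which proves \eqref{eq:NJ}. Since $\norm{N_k}^2=1+\norm{\Yb_k\Rb_{kk}^{-1}}^2$, Lemma~\ref{lem:cong} gives an absolute constant $K\ge1$ with
\[
 \omega_k\le(1+Kz^2)\omega_{k-1}+K\eta(1+z^2)\mu_k^2(1+\omega_k).
\]
By \eqref{eq:small}, the right-hand side is at most $K(1+\omega_k)/K_0$, so $\omega_k\le\frac12$. Inserting this bound on the right gives \eqref{eq:omega} with $K_1=2K$.

\emph{Residual.} Equations \eqref{eq:V} and \eqref{eq:Q} give
\begin{equation}\label{eq:resid}
 \QQb_k\bmat{\Sbar_k+\Yb_k\\\Rb_{kk}}=\vX_k+\Delta\vV_k+\Delta\vQ_k,\qquad\norm{\Delta\vV_k+\Delta\vQ_k}\lesssim\eta.
\end{equation}
By \eqref{eq:sizes}, rounding the sum $\Sbar_k+\Yb_k$ adds an error of norm $\lesssim\eta$. This proves \eqref{eq:res}.

\emph{The next coefficients.} Any part of $\Sbar_{k+1}$ that is computed as a product has error $\lesssim\eta$. It remains to treat the last block $S'$ of $\Sbar_{k+1}$ when \eqref{eq:lag} is used. The $i$th columns of $\Yb_k$ and $\Rb_{kk}$ have norm $\lesssim\norm{\bm v_i}$, so (F1) and (F2) give
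\[
 \Rb_{kk}^TS'=(\Vb_k-\QQb\Yb_k)^T\vX_{k+1}+\Delta,\qquad|e_i^T\Delta e_j|\lesssim\nu\norm{\bm v_i}(1+\norm{S'}).
\]
By \eqref{eq:Q}, the error $\Delta S'=S'-\Qb_k^T\vX_{k+1}$ equals $\Rb_{kk}^{-T}(\Delta-\Delta\vQ_k^T\vX_{k+1})$. Hence
\[
 \norm{\Delta S'}\lesssim\eta\norm{D_k\Rb_{kk}^{-1}}(1+\norm{S'})\lesssim\eta(1+z)\mu_k(1+\norm{\Delta S'}).
\]
Since $\eta(1+z)\mu_k\lesssim1/K_0$, both parts of \eqref{eq:dS} follow.
\end{proof}

To bound $z_{k+1}$ by \eqref{eq:z}, one could use $\norm{E_kT_{k+1}}\le3\kappa\omega_k$. By \eqref{eq:omega}, this would cost a factor $(1+z_k)^2$. The next lemma shows that only one factor $1+z_k$ is needed, and that $\mu_k^2$ can be replaced by $\mu_k$. These savings make the final bound sharp.

\begin{lemma}\label{lem:next}
Let $2\le k<p$. Assume the hypotheses of Lemma~\ref{lem:step}, and assume \eqref{eq:H} with $k+1$ in place of $k$. Then
\begin{equation}\label{eq:next}
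 \norm{N_kT_{k+1}}\le\norm{J_kT_{k+1}}\lesssim\kappa,\qquad
 z_{k+1}\lesssim\kappa(1+z_k)(\omega_{k-1}+\eta\mu_k).
\end{equation}
\end{lemma}

\begin{proof}
Split $T_{k+1}$ into its first $k-1$ block rows $T'$ and its last block row $T''$. As $\RRb_k$ is block upper triangular, $\Rb_{kk}^{-1}T''$ is the last block row of $\RRb_k^{-1}T_{k+1}$. By \eqref{eq:geom}, its norm is at most $2\kappa$. Together with \eqref{eq:sizes} and $\norm{T'}\le3\kappa$, this shows that
\[
 J_kT_{k+1}=\bmat{T'-\Yb_k\Rb_{kk}^{-1}T''\\D_k\Rb_{kk}^{-1}T''}
\]
has norm $\lesssim\kappa$. Its upper part is $N_kT_{k+1}$. Now \eqref{eq:cong} and \eqref{eq:NJ} give
\[
 \norm{E_kT_{k+1}}\lesssim\kappa(\omega_{k-1}\norm{N_k}+\eta\norm{J_k})\lesssim\kappa(1+z_k)(\omega_{k-1}+\eta\mu_k).
\]
Inserting this and \eqref{eq:dS} in \eqref{eq:z} finishes the proof.
\end{proof}

\subsection{Accumulation over the blocks}

Solving the coupled recurrences \eqref{eq:omega} and \eqref{eq:next} gives our main result.

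\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ such that the following holds with $\lambda=cp^{3/2}$. Let \twoS or \oneS be applied to $\XX$, let $\eta$ satisfy \eqref{eq:eta}, and let $\omega_1$ be the LOO of $\IOA(\vX_1)$. Assume that $\lambda(\omega_1+\eta)\kappa\le1$ and that
\[
 \Phi:=\lambda(\omega_1+\eta\mu^2)\,\max\{1,\lambda\eta\mu^2\kappa\}^{a_p-1}\max\{1,\lambda\eta\mu\kappa\}^{2b_p}\le1.
\]
Then every step completes, and
\[
 \norm{\XX-\QQb\RRb}\le\lambda\eta\norm{\XX},\qquad\norm{I-\QQb^T\QQb}\le\Phi.
\]
\end{theorem}

\begin{proof}
The hidden constants below depend neither on $k$ nor on $c$, which we take sufficiently large. Put
\[
 \xi=\max\{1,\lambda\eta\mu^2\kappa\},\qquad\psi=\max\{1,\lambda\eta\mu\kappa\},\qquad\beta=K_1p(\omega_1+\eta\mu^2).
\]
Let $G_1=1$ and $G_k=\xi^{a_k-1}\psi^{2b_k}$ for $k\ge2$. This sequence is nondecreasing, and
\[
 G_2=1,\qquad G_3=\psi^2,\qquad G_k=\xi^2G_{k-1}^2G_{k-2}\quad(k\ge4).
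\]
The assumptions give
\begin{equation}\label{eq:par}
 \kappa(\omega_1+\eta)\le\frac1{c\sqrt p},\quad
 \kappa(\omega_1+\eta\mu)\le\frac{2\psi}{c\sqrt p},\quad
 \kappa\beta\le\frac{2K_1\xi}{c\sqrt p},\quad
 \beta G_p\le\frac{K_1\Phi}{c}.
\end{equation}
Write $\zeta_k=1+K_1z_k^2$, $\pi_1=1$, and $\pi_k=\zeta_2\cdots\zeta_k$. We prove by induction on $k=2,\dots,p$ that \eqref{eq:H} and \eqref{eq:small} hold at step $k$, and that
\begin{equation}\label{eq:ind}
 \zeta_k\le(1+1/p)\,G_k/G_{k-1}.
\end{equation}
Once this is known for the steps $2,\dots,j$, repeated use of \eqref{eq:ind} and \eqref{eq:omega} gives
\begin{equation}\label{eq:cons}
 \pi_j\le3G_j,\qquad\omega_j+\eta\mu^2\le\pi_j(\omega_1+jK_1\eta\mu^2)\le\pi_j\beta.
\end{equation}
These inequalities also hold for $j=1$.

Suppose that the claim holds for all steps before $k$. By \eqref{eq:eta} and \eqref{eq:res}, the residual of $\XX_{k-1}$ has norm $\lesssim\sqrt p\,\eta\le1/(c\kappa)$. The other two conditions in \eqref{eq:H} follow from Lemma~\ref{lem:step} if $k\ge3$. If $k=2$, they follow from $\omega_1\le1/c$ and $\norm{\Delta S_2}\lesssim\eta\le1/c$. Thus \eqref{eq:H} holds at step $k$.

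We now bound $z_k$, using \eqref{eq:z} for $k=2$ and Lemma~\ref{lem:next} for $k\ge3$:
\[
 \zeta_k-1\lesssim
 \begin{cases}
 \kappa^2(\omega_1+\eta)^2,&k=2,\\
 \kappa^2\zeta_2(\omega_1+\eta\mu)^2,&k=3,\\
 \kappa^2\zeta_{k-1}(\pi_{k-2}\beta)^2=\kappa^2\beta^2\pi_{k-1}\pi_{k-2},&k\ge4.
 \end{cases}
\]
By \eqref{eq:par} and \eqref{eq:cons}, the right-hand side is $\lesssim(G_k/G_{k-1})/(c^2p)$ in all three cases. This proves \eqref{eq:ind}. Furthermore, $\eta\kappa\le1/c$ and
\[
 (1+z_k^2)(\omega_{k-1}+\eta\mu^2)\le\pi_k\beta\le3\beta G_p\le3K_1/c,
\]
so \eqref{eq:small} holds as well. The induction is complete.

Finally, \eqref{eq:cons} with $j=p$ gives $\omega_p\le3\beta G_p\le\Phi$. The total residual has norm $\lesssim\sqrt p\,\eta$, and hence at most $\lambda\eta$.
\end{proof}

Theorem~\ref{thm:upper} contains \eqref{eq:old}. Indeed, if $\omega_1\le\bigO{\eps}\kappa^2$ and $\bigO{\eps}\kappa^3\le\frac12$, then both maxima equal $1$ and $\Phi\le\bigO{\eps}\kappa^2$.

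\section{Matrices that attain the bound}\label{sec:lower}

We now show that Theorem~\ref{thm:upper} is sharp for the errors that actually occur in binary arithmetic with rounding to nearest. We assume that $\IOA$ factors the first $s$ columns of the identity exactly, as the usual implementations of Householder QR and Cholesky QR do. In this section, $\lesssim$, $\gtrsim$, and $\bigO{\cdot}$ hide constants that depend only on $p$.

Let $4\le\mu_0\le\kappa_0$ be powers of two, and define
\begin{gather*}
 \xi_0=\eps\mu_0^2\kappa_0,\qquad\psi_0=\eps\mu_0\kappa_0,\qquad\tau=\sqrt\eps\,\mu_0,\\
 \rho_k=\max\{1,\xi_0\}^{(a_k-1)/2}\max\{1,\psi_0\}^{b_k},\qquad\varphi=\tau^2\rho_p^2.
\end{gather*}
We assume throughout that
\begin{equation}\label{eq:cp}
 \eps\kappa_0\le c_p\qquad\text{and}\qquad\varphi\le c_p,
\end{equation}
where $c_p\in(0,\frac12]$ is sufficiently small in terms of $p$. The hidden constants do not depend on the choice of $c_p$.

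\subsection{The construction}

Take $s=2$, $m=2p$, and $\eta=mn^{3/2}\eps\lesssim\eps$. Write $\bm f_k=e_{2k-1}$ and $\bm h_k=e_{2k}$, and put
\[
 t=\eps\mu_0^2/4,\qquad\alpha=(1+t)/\mu_0,\qquad\delta=1/\kappa_0.
\]
Let $\bm d_k=\bm h_k$ for $k\ne3$. The vector $\bm d_3\in\{\bm h_2,\bm h_3\}$ will be chosen in Lemma~\ref{lem:grow}. With $\bm g_k=\bm f_k+\bm d_{k-1}$, define
\begin{equation}\label{eq:example}
\begin{aligned}
 \vX_1&=[\bm f_1,\ \bm h_1],&\vX_2&=[\bm f_2,\ \bm f_2+\alpha\bm h_2],\\
 \vX_3&=[\bm g_3,\ \mu_0^{-1}\bm h_2+\delta\bm h_3],\qquad&\vX_k&=[\bm g_k,\ \bm g_{k-1}+\delta\bm h_k]\quad(4\le k\le p),
\end{aligned}
\end{equation}
omitting $\vX_3$ if $p=2$. The second block is modeled on L\"auchli's example \cite{Lau61} and produces one known rounding error. The later blocks amplify this error by nearly repeating a column of the preceding block, in the spirit of the \texttt{piled} test matrices in \cite{CLMO}.

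\begin{lemma}\label{lem:seed}
For either choice of $\bm d_3$, the matrix $\XX$ in \eqref{eq:example} has floating-point entries and satisfies
\[
 1\le\norm{\XX}\lesssim1,\qquad\kappa\lesssim\kappa_0,\qquad\mu_2\lesssim\mu_0,\qquad\mu_k=1\quad(k\ge3).
\]
Every step of \twoS and \oneS completes, and
\[
 \omega_p\lesssim\varphi,\qquad\Qb_2=[\bm f_2,\ (1+t)\bm h_2].
\]
If $p\ge3$, then $\Delta S_3e_2=0$.
\end{lemma}

\begin{proof}
The floating-point numbers in $[1,2]$ have spacing $2\eps$, and $t$ is a power of two in $[4\eps,\frac18]$. So $\alpha$ is representable, as are the other entries. Writing $\bm x_j$ for the columns of $\XX$, we have
\begin{gather*}
 \bm h_2=\alpha^{-1}(\bm x_4-\bm x_3),\qquad\bm h_3=\kappa_0(\bm x_6-\mu_0^{-1}\bm h_2),\\
 \bm h_k=\kappa_0(\bm x_{2k}-\bm x_{2k-3})\quad(k\ge4),\qquad\bm f_k=\bm x_{2k-1}-\bm d_{k-1}\quad(k\ge3).
\end{gather*}
Hence $\norm{\XX^{-1}}\lesssim\kappa_0$. The matrix $\XX$ is its own triangular factor, with $R_{22}=\bmat{1&1\\0&\alpha}$ and $R_{kk}=\diag(1,\delta)$ for $k\ge3$. This proves the first display. Since $\omega_1=0$ and $\Phi\lesssim\varphi$, Theorem~\ref{thm:upper} applies by \eqref{eq:cp}. Thus every step completes and $\omega_p\lesssim\varphi$.

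In step~2 we have $\Sbar_2=\Yb_2=0$ and $\Vb_2=\vX_2$. Three entries of $\Mb_2$ equal $1$, and the last is the computed value of $1+\alpha^2$. Whether or not it is rounded, the product $\alpha^2$ differs from $\mu_0^{-2}$ by at most
\[
 \mu_0^{-2}\bigl(2t+t^2+\eps(1+t)^2\bigr)\le3t\mu_0^{-2}<\eps.
\]
The number $1+\mu_0^{-2}$ is representable because $\eps\mu_0^2\le\frac12$, so the sum is rounded to it. The rest of the step is exact and gives $\Rb_{22}=\bmat{1&1\\0&\mu_0^{-1}}$ and the stated $\Qb_2$. Finally, both the direct product and \eqref{eq:lag} give $\Sbar_3e_2=\alpha e_4$ without rounding, and this equals $\QQb_2^T\vX_3e_2$.
\end{proof}

\subsection{Growth of the error}

By Lemma~\ref{lem:seed}, $E_2=-u_2u_2^T$, where $u_2=\sqrt{2t+t^2}\,e_4$ and $\tau^2/2\le\norm{u_2}^2\le\tau^2$. We follow this rank-one term through \eqref{eq:cong} by defining
\[
 u_k=N_k^Tu_{k-1}\quad(k\ge3),\qquad F_k=E_k+u_ku_k^T,\qquad\bm w_k=\QQb_ku_k\quad(k\ge2).
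\]
The next lemma shows that it grows at the maximal rate and that later rounding errors cannot cancel it.

\begin{lemma}\label{lem:grow}
There are $\xi_*,\psi_*\ge1$, depending only on $p$, with the following property. Choose $\bm d_3=\bm h_3$ if $\psi_0\ge\psi_*$, and $\bm d_3=\bm h_2$ otherwise. If $\xi_0\ge\xi_*$, then
\[
 \norm{u_p}^2\gtrsim\varphi\qquad\text{and}\qquad\norm{F_p}\lesssim\varphi/\mu_0^2.
\]
\end{lemma}

\begin{proof}
The proof of Theorem~\ref{thm:upper} shows that Lemmas~\ref{lem:cong}--\ref{lem:next} apply at every step. Since $1\le\norm{\XX}\lesssim1$, the normalization used there affects only constants. As $\xi_0\ge1$, we have $\rho_2=1$, $\rho_3=\max\{1,\psi_0\}$, and $\rho_k=\xi_0\rho_{k-1}^2\rho_{k-2}$ for $k\ge4$.

\emph{Upper estimates.} Let $k\ge3$. By \eqref{eq:ind}, $1+z_k\lesssim\rho_k/\rho_{k-1}$. Since $\mu_k=1$, \eqref{eq:NJ} gives $\norm{N_k}\le\norm{J_k}\lesssim\rho_k/\rho_{k-1}$. Moreover, $F_2=0$ and $F_k=N_k^TF_{k-1}N_k+J_k^T\Gamma_kJ_k$. Induction and \eqref{eq:next} therefore give
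\begin{equation}\label{eq:up}
 \norm{u_k}\lesssim\tau\rho_k,\qquad\norm{F_k}\lesssim\eps\rho_k^2,\qquad
 \norm{F_kT_{k+1}}\lesssim\eps\kappa_0\rho_k\rho_{k-1},
\end{equation}
the last for $k<p$. This proves the claim about $F_p$. From \eqref{eq:dS} and $z_2\lesssim1$ we also get
\begin{equation}\label{eq:upS}
 \norm{\Delta S_3}\lesssim\eps\mu_0\le\varphi,\qquad\norm{\Delta S_k}\lesssim\eps\rho_{k-1}\le\varphi\quad(k\ge4).
\end{equation}

\emph{A lower estimate for one step.} Let $k\ge3$ and write $u=u_{k-1}$. The matrix $\QQb_{k-1}$ has full column rank and vanishes below row $2k-2$, so its range is spanned by $e_1,\dots,e_{2k-2}$. Hence $\Wt_k=[\bm f_k,\ \delta\bm h_k]$, $\Rt_k=\diag(1,\delta)$, and $T_ke_2=\kappa_0C_ke_2$. By \eqref{eq:equiv}, the entries $r_{ij}$ of $\Rb_{kk}$ satisfy
\[
 r_{11}\ge\tfrac12,\qquad|r_{12}|\le2\delta,\qquad
 \tfrac12\delta\le r_{22}=\min_x\norm{\Rb_{kk}(x,1)^T}\le2\delta.
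\]
The only nonzero entry in row $2k$ of $\QQb_k$ is the last one. It is the computed value of $\delta/r_{22}$, and so it is at least $\frac14$. The last entry of $u_k$ is
\[
 -u^T\Yb_k\Rb_{kk}^{-1}e_2=-\frac{u^T\Yb_ke_2}{r_{22}}+\frac{r_{12}}{r_{11}r_{22}}\,u^T\Yb_ke_1
 =-\frac{u^T\Yb_ke_2}{r_{22}}+\bigO{\norm{u}}.
\]
By \eqref{eq:Y} and \eqref{eq:Hid}, $\Yb_k=(I-E_{k-1})(E_{k-1}C_k-\Delta S_k)+\bigO{\eps}$. Using $E_{k-1}=F_{k-1}-uu^T$ and $\eps\kappa_0\le1$, we find
\[
 \kappa_0\Yb_ke_2=(I-E_{k-1})\bigl(-u\,(u^TT_ke_2)+F_{k-1}T_ke_2-\kappa_0\Delta S_ke_2\bigr)+\bigO{1}.
\]
Since $u^T(I-E_{k-1})u\ge\frac12\norm{u}^2$, there is a constant $K_2$, depending only on $p$, such that
\begin{equation}\label{eq:key}
 |\bm h_k^T\bm w_k|\ge\frac{\norm{u}^2\,|u^TT_ke_2|}{16}
 -K_2\norm{u}\bigl(1+\norm{F_{k-1}T_k}+\kappa_0\norm{\Delta S_ke_2}\bigr).
\end{equation}
All estimates so far hold for both choices of $\bm d_3$.

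\emph{Induction.} We show that
\begin{equation}\label{eq:claim}
 |\bm d_k^T\bm w_k|\gtrsim\tau\rho_k\qquad(2\le k\le p).
\end{equation}
This implies $\norm{u_k}\gtrsim\tau\rho_k$, which for $k=p$ finishes the proof. The case $k=2$ follows from Lemma~\ref{lem:seed}.

For $k=3$ we have $F_2=0$, $\Delta S_3e_2=0$, and $C_3e_2=e_4/(\mu_0(1+t))$. The first term on the right of \eqref{eq:key} is thus $\gtrsim\tau^3\kappa_0/\mu_0=\tau\psi_0$, while the subtracted term is at most $K_2\tau$. Choose $\psi_*$ so large that $|\bm h_3^T\bm w_3|\gtrsim\tau\psi_0$ whenever $\psi_0\ge\psi_*$. If instead $\psi_0<\psi_*$, then $\rho_3\lesssim1$ and $\bm d_3=\bm h_2$. The fourth column of $\QQb_3$ is $(1+t)\bm h_2$, and the fourth entry of $u_3$ is $\norm{u_2}$. Therefore
\[
 (1+t)|\bm h_2^T\bm w_3|=|e_4^T(I-E_3)u_3|\ge\norm{u_2}-\omega_3\norm{u_3}\gtrsim\tau,
\]
because $\omega_3\norm{u_3}\lesssim c_p\tau$. So \eqref{eq:claim} holds for $k=3$ in both cases.

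Now let $k\ge4$. Since $\bm h_k$ is orthogonal to the range of $\QQb_{k-1}$ and $\bm g_{k-1}=\vX_{k-1}e_1$, equation \eqref{eq:resid} at step $k-1$ gives
\[
 C_ke_2=\QQb_{k-1}^+\bm g_{k-1}=\bmat{\Sbar_{k-1}+\Yb_{k-1}\\\Rb_{k-1,k-1}}e_1+\bigO{\eps}.
\]
Multiplication by $N_{k-1}$ maps the block matrix on the right to $\Sbar_{k-1}$. With \eqref{eq:up} and \eqref{eq:upS}, it follows that
\[
 u_{k-1}^TC_ke_2=u_{k-2}^T\Sbar_{k-1}e_1+\bigO{\eps\norm{u_{k-1}}}
 =\bm w_{k-2}^T\bm g_{k-1}+\bigO{\varphi\tau\rho_{k-2}}.
\]
Here $\bm w_{k-2}^T\bm g_{k-1}=\bm w_{k-2}^T\bm d_{k-2}$, because $\bm w_{k-2}$ vanishes below row $2k-4$. The induction hypothesis and $\varphi\le c_p$ give $|u_{k-1}^TT_ke_2|\gtrsim\kappa_0\tau\rho_{k-2}$. The first term on the right of \eqref{eq:key} is therefore
\[
 \gtrsim\kappa_0\tau^3\rho_{k-1}^2\rho_{k-2}=\tau\rho_k.
\]
By \eqref{eq:up} and \eqref{eq:upS}, the subtracted term is
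\[
 \lesssim\tau\rho_{k-1}(1+\eps\kappa_0\rho_{k-1}\rho_{k-2})\le2\tau\rho_k/\xi_0.
\]
For $\xi_*$ large enough, the first term dominates in each of the finitely many steps. This proves \eqref{eq:claim}.
\end{proof}

\begin{theorem}\label{thm:lower}
For each $p\ge2$ there is a constant $c_p>0$ with the following property. Let $s\ge2$ and $m\ge ps$. Assume binary arithmetic with rounding to nearest and no underflow or overflow, and assume that $\IOA$ factors the first $s$ columns of the identity exactly. Let $4\le\mu_0\le\kappa_0$ be powers of two with $\eps\kappa_0\le c_p$ and
\[
 \varphi=\eps\mu_0^2\,\max\{1,\eps\mu_0^2\kappa_0\}^{a_p-1}\max\{1,\eps\mu_0\kappa_0\}^{2b_p}\le c_p.
\]
Then there is a floating-point matrix $\XX\in\mathbb{R}^{m\times ps}$ with $\kappa\le\kappa_0/c_p$ and $\mu\le\mu_0/c_p$ on which \twoS and \oneS complete every step and satisfy
\[
 \norm{I-\QQb^T\QQb}\ge c_p\varphi.
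\]
\end{theorem}

\begin{proof}
First let $s=2$ and $m=2p$, and take the matrix \eqref{eq:example} with $\bm d_3$ as in Lemma~\ref{lem:grow}. Note that $\mu_0^2\ge\xi_0$, since $\eps\kappa_0\le1$. After enlarging $\xi_*$ if necessary, Lemma~\ref{lem:grow} thus gives $\omega_p\ge\norm{u_p}^2-\norm{F_p}\gtrsim\varphi$ for $\xi_0\ge\xi_*$. If $\xi_0<\xi_*$, then also $\psi_0<\xi_*$, and $\varphi\lesssim\tau^2\le2\omega_2\le2\omega_p$. The remaining claims are in Lemma~\ref{lem:seed}, and decreasing $c_p$ gives the stated form.

For larger $s$ and $m$, add $s-2$ columns to each block, each a unit vector in a new row. Order the rows so that $\vX_1=[e_1\ \cdots\ e_s]$, and append zero rows. This changes neither $\kappa$ nor $\mu$. Operations with zeros are exact, so the new columns are returned unchanged up to sign and the old ones are processed as before.
\end{proof}

The constant $c_p$ may be very small when $p$ is large. Theorem~\ref{thm:lower} identifies the dependence on $\eps$, $\mu$, and $\kappa$ for fixed dimensions, and we do not claim that the dimensional factors in either theorem are optimal.

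\section{Summary and consequences}\label{sec:summary}

Table~\ref{tab:summary} compares our results with the earlier ones. We first give the bound in terms of $\kappa$ alone, with
\[
 \theta_p=3-1/a_p.
\]

\begin{table}[htbp]
\centering
\caption{LOO bounds when $\IOA$ has $\bigO{\eps}$ residual and LOO.}\label{tab:summary}
\small
\begin{tabular}{lclll}
\toprule
Method&Syncs&Assumption&LOO&Source\\
\midrule
\oneS&1&$\bigO{\eps}\kappa^3\le\frac12$&$\bigO{\eps}\kappa^2$&\cite{CLMO}\\
\texttt{BCGSI+P-1S}&1&$\bigO{\eps}\kappa^2\le\frac12$&$\bigO{\eps}$&\cite{CM24}\\
\texttt{BCGSI+P-2S}&2&$\bigO{\eps}\kappa\le\frac12$&$\bigO{\eps}$&\cite{CM24}\\
\midrule
\oneS&1&$\bigO{\eps}\kappa^{\theta_p}\le\frac12$&$\bigO{\eps}\kappa^2+(\bigO{\eps}\kappa^{\theta_p})^{a_p}$&Corollary~\ref{cor:kappa}\\
\oneS&1&$\bigO{\eps}\mu^2\kappa\le\frac12$&$\bigO{\eps}\mu^2$&Corollary~\ref{cor:local}\\
\bottomrule
\end{tabular}
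\end{table}

\begin{corollary}\label{cor:kappa}
The following hold for \twoS and \oneS.
\begin{enumerate}
\item[(a)] If $\omega_1\le\eta$ and $\lambda\eta\kappa^{\theta_p}\le\frac12$, then every step completes and
\[
 \omega_p\le2\max\{\lambda\eta\kappa^2,\ (\lambda\eta\kappa^{\theta_p})^{a_p}\}.
\]
\item[(b)] In the setting of Theorem~\ref{thm:lower}, fix $m$, $p$, and $s\ge2$. There is a family of matrices, one for each sufficiently small $\eps$, for which $\omega_p$ stays bounded away from zero as $\eps\to0$, although $\eps\kappa^\theta\to0$ for every $\theta<\theta_p$.
\item[(c)] In the same setting, let $p\ge4$ and $\theta<3$. There is a family for which $\eps\kappa^\theta\to0$ and $\omega_p/(\eps\kappa^2)\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use $\mu\le\kappa$ and $\theta_p\ge2$. Then $\lambda(\omega_1+\eta)\kappa\le1$, the second maximum in $\Phi$ equals $1$, and
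\[
 \Phi\le2\lambda\eta\kappa^2\max\{1,\lambda\eta\kappa^3\}^{a_p-1}
 =2\max\{\lambda\eta\kappa^2,(\lambda\eta\kappa^{\theta_p})^{a_p}\}\le1.
\]

For (b) and (c), apply Theorem~\ref{thm:lower} with $\mu_0=\kappa_0$. If $\eps\kappa_0^2\le1$, then $\varphi=\max\{\eps\kappa_0^2,(\eps\kappa_0^{\theta_p})^{a_p}\}$. For (b), let $\kappa_0$ be the largest power of two with $\varphi\le c_p$. Then $\eps\kappa_0\le c_p$ and $\kappa_0\le\eps^{-1/\theta_p}$. Doubling $\kappa_0$ multiplies $\varphi$ by at most a constant depending on $p$, so $\varphi$ is bounded away from zero.

For (c), choose $\theta'$ with $\max\{\theta,\theta_p\}<\theta'<3$, and take $\kappa_0$ within a factor $2$ of $\eps^{-1/\theta'}$. Then $\varphi\to0$ and $\eps\kappa_0^\theta\to0$, while $\varphi/(\eps\kappa_0^2)=(\eps\kappa_0^3)^{a_p-1}\to\infty$.
\end{proof}

Table~\ref{tab:pell} lists the first cases. By part (c), the exponent $3$ in \eqref{eq:old} is necessary for the conclusion $\bigO{\eps}\kappa^2$ once $p\ge4$ and $s\ge2$. The LOO nevertheless remains small up to the threshold given by $\theta_p$, and $\theta_p\to3$ as $p\to\infty$. For $p=4$ and $\eps=10^{-16}$, ignoring constants, this threshold is $\kappa=\eps^{-3/8}=10^6$. This agrees with the point at which the experiments on \texttt{piled} matrices in \cite{CLMO} begin to exceed $\eps\kappa^2$.

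\begin{table}[htbp]
\centering
\caption{Worst-case order of the LOO for $s\ge2$, within the range where it is small.}\label{tab:pell}
\begin{tabular}{lcccc}
\toprule
$p$&$2,3$&$4$&$5$&$6$\\
\midrule
LOO&$\eps\kappa^2$&$\eps\kappa^2+\eps^3\kappa^8$&$\eps\kappa^2+\eps^7\kappa^{20}$&$\eps\kappa^2+\eps^{17}\kappa^{50}$\\
$\theta_p$&$2$&$8/3$&$20/7$&$50/17$\\
\bottomrule
\end{tabular}
\end{table}

Next we turn to \LS \cite[Algorithm~7]{CLRT22}, which treats the first block like all the others.

\begin{corollary}\label{cor:LS}
Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor:kappa} hold for \LS on $p\ge1$ blocks, with $p+1$ in place of $p$ in all constants, exponents, and conditions on the number of blocks, and with
\[
 \omega_1\text{ replaced by }0,\qquad\eta=(m+s)(n+s)^{3/2}\eps,\qquad\mu=\max_{1\le k\le p}\chi(R_{kk}).
\]
In particular, the implication
\[
 \bigO{\eps}\kappa^2<1\quad\Longrightarrow\quad\norm{I-\QQb^T\QQb}\le\bigO{\eps}\kappa^2
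\]
holds for \LS if $s=1$ or $p\le2$. For every $s\ge2$ and $p\ge3$, it fails for all choices of dimension-dependent constants.
\end{corollary}

\begin{proof}
Apply \oneS to $\diag(\norm{\XX}I_s,\XX)$, which has condition number $\kappa$, with the first block factored exactly. All inner products of the first block with later ones are exactly zero. The remaining operations are those of \LS on $\XX$, so Theorem~\ref{thm:upper} transfers. The matrices in Theorem~\ref{thm:lower} have the form $\diag(I_s,\XX')$, so that theorem transfers as well.

If $p\le2$, then $a_{p+1}=1$ and $\theta_{p+1}=2$, and the implication follows from Corollary~\ref{cor:kappa}(a). If $s=1$, then $\mu=1$ and it follows from Theorem~\ref{thm:upper}. If $s\ge2$ and $p\ge3$, then $\theta_{p+1}\ge8/3$. Corollary~\ref{cor:kappa}(b) then gives matrices with $\eps\kappa^2\to0$ whose LOO stays bounded away from zero.
\end{proof}

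Finally, the method behaves much better when the local condition numbers are moderate.

\begin{corollary}\label{cor:local}
If $\omega_1\le\eta$ and $\lambda\eta\mu^2\kappa\le\frac12$, then \twoS and \oneS complete every step, and
\[
 \norm{\XX-\QQb\RRb}\le\lambda\eta\norm{\XX},\qquad\norm{I-\QQb^T\QQb}\le2\lambda\eta\mu^2.
\]
\end{corollary}

\begin{proof}
We have $\lambda(\omega_1+\eta)\kappa\le1$, both maxima in Theorem~\ref{thm:upper} equal $1$, and $\Phi\le2\lambda\eta\mu^2\le1$.
\end{proof}

For bounded $\mu$ and any block size, one sync point thus gives $\bigO{\eps}$ LOO whenever $\bigO{\eps}\kappa\le1$. The one-sync theorem of \cite{CM24} does not reach this range, although in terms of $\kappa$ alone their method has the better guarantee.

For $s=1$ we always have $\mu=1$, and we recover the statement of \cite[Corollary~1]{CLMO} for the one-sync and two-sync methods. The argument given there bounds the norm of a projected column from below by the norm of the original column. That inequality fails for columns close to the span of their predecessors, and the present proof does not use it.

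\section{Conclusions}\label{sec:concl}

We have bounded the LOO of \oneS, \twoS, and \LS under the assumptions of Theorem~\ref{thm:upper}, and we have shown that the bounds are attained for $s\ge2$ up to dimension-dependent factors. The error has one main source: the Cholesky factorization of a projected block, which contributes $\bigO{\eps}\mu^2$, as in Cholesky QR \cite{YNYF15}. As long as $\bigO{\eps}\mu^2\kappa\le1$, the second projection prevents this error from growing. Beyond that point it can be amplified from block to block, with exponents that follow the Pell recurrence. This amplification makes the conjectured bound for \LS fail when $s\ge2$ and $p\ge3$.

Lemma~\ref{lem:cong} relies on computing the Gram matrix as $\Omega_k-Y_k^TY_k$, so our analysis does not cover the three-sync method of \cite{CLMO}. Sharp bounds for that method remain open. It would also be useful to estimate $\mu$ for the bases that arise in $s$-step Krylov methods.

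\end{document}
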